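# The Cost of Checking a Sparse Fourier Approximation

Claude

*Autonomous unpublished manuscript*

### Conditional Hardness for Independent Samples and a Subquadratic Restricted Isometry

**Abstract** The Las Vegas Fourier algorithm of Segal and Iwen checks a proposed $k$-term approximation by evaluating it at independent random points. These points serve only to provide a matrix with the Restricted Isometry Property (RIP), and the evaluation takes time quadratic in $k$. We ask whether this cost comes from the RIP or from the independence of the points. Under a standard complexity hypothesis, and at large bandwidth $N$, it comes from independence.

We first reduce worst case evaluation of a $k$-term trigonometric polynomial at $k$ points to the case in which the points, the frequencies, and the unimodular coefficients are all uniformly random. Assuming the randomized Orthogonal Vectors Hypothesis, it follows that for each $\delta>0$ there is a $c$ such that, when $k^c\le N\le 2^{k^{o(1)}}$, no $O(k^{2-\delta})$-time algorithm attains additive error $k^{-\delta}$ on a constant fraction of random instances. We then show, unconditionally, how to draw $O(k\log^2k\log N)$ dependent rows of the Fourier matrix which have the RIP with high probability, for any fixed distortion and all large $N$, and which can be applied to every $k$-sparse vector in $O(k^{1.87}\log^6N)$ arithmetic operations.

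**Keywords** Sparse Fourier Transforms · Restricted Isometry Property · Average-Case Complexity · Nonequispaced Fourier Transforms

## 1 Introduction

Monte Carlo methods find a near-optimal $k$-term Fourier approximation of a function of bandwidth $N$ in $k\log^{O(1)}N$ time [10,14], but they occasionally return a poor answer without warning. Segal and Iwen [22] remove this risk for compressible functions by checking the answer. They fix a matrix $\mathcal M$ of $k\log^{O(1)}N$ random Fourier rows, multiply it by the proposed sparse vector $\mathbf R$, and compare the result with samples of the function. The product $\mathcal M\mathbf R$ is the only step of their algorithm whose expected cost is quadratic in $k$. Their paper closes with the problem of computing it faster, and observes that neither the rows nor the frequencies need have the structure used by nonequispaced FFTs [8].

The matrix in question has two features. It has the Restricted Isometry Property (RIP), on which the check relies. Its rows are also independent, which is merely the usual way of obtaining the RIP [21,4,11,6]. *Which of these two features is responsible for the quadratic cost?*

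The closest earlier result is due to Bringmann, Kapralov, Makarov, Nakos, Yagudin and Zandieh [5]. Under the Orthogonal Vectors Hypothesis they rule out evaluating $k$-term polynomials at $k$ points to accuracy $\tau$ in time $k^{2-\delta}\log^{O(1)}(N/\tau)$. In their hard instances both the frequencies and the points are built from the input vectors. Their theorem therefore does not address random points, and it does not address points that the designer is free to choose.

In Section 3 we show that randomness does not make the problem easy. Any truly subquadratic algorithm that attains additive error $k^{-\delta}$ on a constant fraction of random instances yields a truly subquadratic algorithm for all instances with the same modulus (Theorem 3). Here the frequencies and the phases are random too, as they are for the trial signals in the experiments of [22]. Under the randomized Orthogonal Vectors Hypothesis this excludes time $O(k^{2-\delta})$ whenever $k^{c(\delta)}\le N\le2^{k^{o(1)}}$ (Theorem 4). Under the Nondeterministic Strong Exponential Time Hypothesis, the same bound applies to merely verifying a claimed product with no false acceptances (Theorem 5).

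Our reduction follows the pattern of self-correction along a random line [16], which underlies average-case hardness results for low-degree polynomials over finite fields [3]. Our polynomials have very high degree, so interpolation is unavailable. We replace it with a filter on a random arithmetic progression, the device used to bin frequencies in [10]. To handle small success probabilities we plant one instance inside a larger one, as in [12]; see also [2].

In Section 4 we show that the RIP does not force quadratic time. A random subset of a random sumset $A+B$ gives a Fourier RIP matrix with $O(k\log^2k\log N)$ rows, which fast matrix multiplication applies to any $k$-sparse vector in $O(k^{1.87}\log^6N)$ operations (Theorem 7). The main step is a sampling theorem of separate interest: for fixed distortion, $O((1+k\mu)\log^3N)$ random translates of any set of bias $\mu$ have the RIP of order $k$ with high probability (Theorem 6).

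We know of no earlier Fourier RIP matrix with a $k^{2-\Omega(1)}\log^{O(1)}N$-time sparse product. The fast RIP matrices of [1,19] are designed for dense vectors and take about $N\log N$ time. Matrices with very sparse columns cannot have the RIP with few rows [18]. Column-wise tensor products have been analyzed when the columns are independent [9], but all the columns of our sumset matrix are determined by only $O(k^{2/3}\log^3N)$ random residues.

Section 2 fixes notation and states the results and hypotheses that we use. Sections 3 and 4 treat independent and dependent samples, respectively, and can be read in either order. Section 5 describes what remains open.

## 2 Preliminaries

Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$ and $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. Logarithms are natural unless a base is shown. To $x\in\mathbb C^N$ we associate the function
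$$f_x(t)=\sum_{\omega\in\mathbb Z_N}x_\omega\,e(\omega t/N),\qquad t\in\mathbb Z_N .$$
For a list $T=(t_1,\dots,t_K)$ in $\mathbb Z_N$, possibly with repetitions, let $\mathcal M_T$ be the $K\times N$ matrix with $(\mathcal M_Tx)_l=K^{-1/2}f_x(t_l)$. It has the RIP$(N,k,\epsilon)$ if
$$(1-\epsilon)\|x\|_2^2\le\|\mathcal M_Tx\|_2^2\le(1+\epsilon)\|x\|_2^2$$
for every $x$ with at most $k$ nonzero entries.

We use two known theorems. The first is [11, Theorem 3.1], which does not require the matrix to be unitary.

**Theorem 1** ***(Haviv, Regev).*** *Let $n$ be sufficiently large, let $\epsilon,\gamma>0$ be sufficiently small, and let $M\in\mathbb C^{n\times n}$ have entries of modulus at most $1$. For some $K=O(\epsilon^{-3}\gamma^{-1}\log n\log^2(1/\gamma))$, choose row indices $j_1,\dots,j_K$ uniformly and independently. With probability $1-2^{-\Omega(\epsilon^{-2}\log n\log(1/\gamma))}$, every $x\in\mathbb C^n$ satisfies*
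$$\left|\frac1K\sum_{l=1}^K|(Mx)_{j_l}|^2-\frac{\|Mx\|_2^2}{n}\right|\le\epsilon\,\frac{\|Mx\|_2^2}{n}+\gamma\|x\|_1^2 .$$

The second is a rounded form of a bound in [15], together with the usual symmetry of matrix multiplication exponents.

**Theorem 2** ***(Le Gall, Urrutia).*** *An $n\times\lceil n^{3/2}\rceil$ matrix can be multiplied by an $\lceil n^{3/2}\rceil\times n$ matrix in $O(n^{2.8})$ arithmetic operations. The same holds for any permutation of the three dimensions.*

### 2.1 The Evaluation Problem

An *instance of size $k$ and modulus $N$* consists of points $t_1,\dots,t_k\in\mathbb Z_N$, frequencies $\omega_1,\dots,\omega_k\in\mathbb Z_N$, and phases $\phi_1,\dots,\phi_k\in\mathbb T$. To *solve it with error $\tau$* is to approximate each of
$$Y_l=\sum_{i=1}^ke(\phi_i+t_l\omega_i/N),\qquad 1\le l\le k, \tag{1}$$
to within $\tau$. Every coefficient of modulus at most $1$ is the mean of two unimodular ones, so general coefficients cost only a factor of two. In a *random instance* all $3k$ entries are independent and uniform.

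Running times in Section 3 refer to the word RAM. An algorithm reads only the first $k^{o(1)}$ binary digits of each phase. A sequence of bandwidths $N(k)$ is *admissible* if it is computable in time $O(k)$ and $\log N(k)=k^{o(1)}$. One term of (1) can then be computed to any inverse polynomial accuracy in time $k^{o(1)}$, and we neglect the resulting rounding errors.

An algorithm is *$(\delta,\eta)$-successful for $N(\cdot)$* if it runs in time $O(k^{2-\delta})$ and, for all large $k$, solves a random instance of size $k$ and modulus $N(k)$ with error $k^{-\delta}$ with probability at least $\eta$. The probability is over both the instance and the algorithm's coins.

### 2.2 Complexity Hypotheses

The Orthogonal Vectors problem (OV) asks whether two given sets of $k$ vectors in $\{0,1\}^d$ contain a pair, one vector from each, with inner product zero. The *randomized Orthogonal Vectors Hypothesis* states that for each $\gamma>0$ there is a $c_0$ such that no bounded-error algorithm solves OV with $d=\lceil c_0\log_2k\rceil$ in time $O(k^{2-\gamma})$. It follows from the randomized Strong Exponential Time Hypothesis [13,23].

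The *Nondeterministic Strong Exponential Time Hypothesis* (NSETH) [7] states that for each $\gamma>0$ there is a $q$ such that unsatisfiability of $q$-CNF formulas in $n$ variables cannot be certified in nondeterministic time $O(2^{(1-\gamma)n})$. The reductions in [13,23] are deterministic. Hence NSETH implies that for each $\gamma>0$ there is a $c_0$ for which the absence of an orthogonal pair cannot be certified in nondeterministic time $O(k^{2-\gamma})$.

## 3 Independent Samples

The goal of this section is to write an arbitrary instance as a combination of random instances, up to a small set of terms that can be summed directly. We begin with the two tools that this requires.

### 3.1 Preliminaries: Filtering and Planting

For a positive integer $L$, define the binomial filter
$$g_L(\theta)=\binom{2L}{L}^{-1}\sum_{|j|\le L}\binom{2L}{L+j}e(j\theta)=\binom{2L}{L}^{-1}4^L\cos^{2L}(\pi\theta).$$
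Its constant coefficient is $1$, and its other coefficients lie in $[0,1]$. Since $\binom{2L}{L}\ge4^L/(2L+1)$, and $\cos y\le\exp(-y^2/2)$ for $|y|\le\pi/2$, we have $0\le g_L(\theta)\le(2L+1)\exp(-\pi^2L\|\theta\|^2)$. Thus, for large $k$ and $L\le k$,
$$g_L(\theta)\le k^{-8}\qquad\text{whenever}\qquad\|\theta\|\ge w_L:=\sqrt{(\log k)/L}. \tag{2}$$

The second tool is a standard variance estimate for product spaces.

**Lemma 1** *Let $\Omega$ be a probability space, and let $\chi:\Omega^r\to[0,1]$ have mean at least $\eta>0$. For $x\in\Omega$, let $\varphi(x)$ be the expected value of $\chi$ at a random point of $\Omega^r$ in which one uniformly chosen coordinate has been overwritten by $x$. Then $\Pr_x[\varphi(x)<\eta/2]\le4/(\eta^2r)$.*

*Proof:*

Let $\varphi_i(x)=\mathbb E[\chi(X)\mid X_i=x]$. The functions $\varphi_i(X_i)-\mathbb E\chi$ are the projections of $\chi-\mathbb E\chi$ onto pairwise orthogonal subspaces. Therefore $\sum_i\operatorname{Var}\varphi_i\le\operatorname{Var}\chi\le1$. As $\varphi$ is the average of the $\varphi_i$, convexity gives $\operatorname{Var}\varphi\le1/r$. Since $\mathbb E\varphi\ge\eta$, Chebyshev's inequality finishes the proof. □

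### 3.2 Reducing Arbitrary Instances to Random Ones

**Theorem 3** *Fix $\delta\in(0,1/2]$ and $\eta>0$. Suppose that some algorithm $\mathcal A$ is $(\delta,\eta)$-successful for an admissible sequence $N(\cdot)$. For large $k$ put*
$$L=\lceil k^{\delta/50}\rceil,\qquad s=\lceil k/L^{12}\rceil,\qquad m=L^9s .$$
*Then a randomized algorithm solves every instance of size $k$ and modulus $N=N(m)$ with error $k^{-\delta/2}$, with probability at least $1-k^{-2}$, in time $k^{2-\delta/100+o(1)}$.*

*Proof:*

We suppress factors $k^{o(1)}$ in running times. Put $r=L^9$ and $\tau=m^{-\delta}$. Then $L=O(k^{1/100})$, $m=\Theta(k/L^3)$, and $\tau=O(L^{-48})$. We may assume that $k=L^{12}s$, by adding fewer than $L^{12}$ points and terms and subtracting the added terms at the end. Divide the indices into $L^{12}$ blocks of $s$ consecutive integers. We describe a *run* which estimates, for each point index $l$ and each block $J$, the part of (1) with $i\in J$.

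*Step 1: An identity.* Choose $h_l,v_i\in\mathbb Z_N$ and $\xi_l,\psi_i\in\mathbb T$ uniformly and independently for $1\le l,i\le s$. Extend these four sequences periodically with period $s$. Define
$$E^{j,n}_{l,i}=e\!\left(j\xi_l+\phi_i+n\psi_i+\frac{(t_l+jh_l)(\omega_i+nv_i)}N\right),$$
so that $E^{0,0}_{l,i}$ is the term appearing in (1). Also set
$$\alpha_{l,i}=\xi_l+\frac{h_l\omega_i}N,\qquad\beta^j_{l,i}=\psi_i+\frac{(t_l+jh_l)v_i}N .$$
Omitting the subscripts, we have $E^{j,0}=E^{0,0}e(j\alpha)$ and $E^{j,n}=E^{j,0}e(n\beta^j)$. Let $a_j$ and $b_n$ be the coefficients of $g_L$ and $g_{L^3}$, respectively. Then
$$\sum_{j\ne0}a_jE^{j,0}=(g_L(\alpha)-1)E^{0,0},\qquad\sum_{n\ne0}b_nE^{j,n}=(g_{L^3}(\beta^j)-1)E^{j,0}.$$
Combining these gives
$$E^{0,0}=g_L(\alpha)E^{0,0}-\sum_{j\ne0}a_j\,g_{L^3}(\beta^j)E^{j,0}+\sum_{j\ne0}\sum_{n\ne0}a_jb_nE^{j,n}. \tag{3}$$
This identity holds for every outcome of the random choices.

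*Step 2: The filtered terms.* In the first two parts of (3), keep only the terms with $\|\alpha_{l,i}\|<w_L$ or $\|\beta^j_{l,i}\|<w_{L^3}$, respectively. By (2) the discarded terms total at most $k^{-6}$ for each $l$. Each $\alpha_{l,i}$ and each $\beta^j_{l,i}$ is uniform on $\mathbb T$. The expected number of terms kept is therefore at most
$$k^2(2w_L+4Lw_{L^3})=6k^2\sqrt{(\log k)/L}.$$
We abandon the run if ten times this number is exceeded, which happens with probability at most $1/10$.

Periodicity lets us find these terms quickly. The value $\alpha_{l,i}$ depends on $l$ only modulo $s$, and $\beta^j_{l,i}$ depends on $i$ only modulo $s$. Thus $(2L+1)sk=O(k^2/L^{11})$ tests locate all of the terms to be kept. We sum them directly, in time $k^2/\sqrt L$.

*Step 3: The remaining terms form random instances.* Fix blocks $I,J$ and nonzero integers $j,n$ with $|j|\le L$ and $|n|\le L^3$. Apart from the known factors $e(j\xi_l)$, the sums $\sum_{i\in J}E^{j,n}_{l,i}$ for $l\in I$ are the answers to the instance of size $s$ with data
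$$t_l+jh_l,\qquad\omega_i+nv_i,\qquad\phi_i+n\psi_i\qquad(l\in I,\ i\in J).$$
This is a random instance when $j$ and $n$ are coprime to $N$.

For general $N$, let $p=\gcd(j,N)$ and $q=\gcd(n,N)$. Then $jh_l$ is uniform on $p\mathbb Z_N$, and $nv_i$ is uniform on $q\mathbb Z_N$. Draw independent uniform residues $\pi_l$ modulo $p$ and $\sigma_i$ modulo $q$. For each $0\le u<p$ and $0\le u'<q$, add the offset $(\pi_l+u)\bmod p$ to point $l$, and the offset $(\sigma_i+u')\bmod q$ to frequency $i$. Form two versions of the resulting instance. The first keeps the phases. The second adds $1/2$ to every phase whose frequency received a nonzero offset.

Each of these $2pq$ *small instances*, considered alone, is exactly a random instance of size $s$. Averaging the two versions cancels the frequencies with nonzero offset, and summing over $u'$ then counts every $i\in J$ once. For each $l$, exactly one value of $u$ leaves point $l$ unshifted. The required sums are thus recovered from the small instances.

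We record three counts.

- Each pair $(I,J)$ produces at most $8L^8$ small instances.
- If they are solved at index $l$ with error $O(\tau)$, then the last part of (3), summed over $i\in J$, is obtained with error $O(L\cdot L^3\cdot L^3\tau)=O(L^7\tau)$.
- At most $2L^2k$ different points occur in all the small instances of the run.

*Step 4: Solving the small instances.* First modify $\mathcal A$ at size $m$ as follows. Permute the points at random, run $\mathcal A$, and undo the permutation. Then compute $r$ independent random entries of the answer by direct summation, and *accept* if all of them are within $2\tau$ of the output. On a random instance, acceptance has probability at least $\eta$.

Call an entry *wrong* if its error exceeds $3\tau$. The instance seen by $\mathcal A$ is independent of the permutation. Hence, conditioned on a fraction $\rho$ of the entries being wrong, for each fixed $l$ we have
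$$\Pr[\text{accept, and entry }l\text{ is wrong}]\le\rho(1-\rho)^r\le1/r. \tag{4}$$

A *host* is a random instance of size $m=rs$, divided into $r$ groups of size $s$, with one group marked uniformly at random. Draw $H=\lceil(2/\eta)\log r\rceil$ independent hosts at the start of the run. To solve a small instance, write it over the marked group of each host in turn, and apply the modified algorithm. Use the first accepted output, after subtracting the contribution of the host's other $m-s$ terms. The same hosts serve the entire run. Their contributions at all $2L^2k$ points can therefore be tabulated in time $L^2km=O(k^2/L)$.

By Lemma 1, the probability that no host leads to acceptance for a given small instance is at most
$$\frac4{\eta^2r}+\left(1-\frac\eta2\right)^H=O(1/r). \tag{5}$$
By (4), the probability that some accepted output is wrong at a given index is at most $H/r$. Now take a union bound over the $8L^8$ small instances of the pair $(I,J)$ with $l\in I$. All of them are solved at index $l$ with error $O(\tau)$, except with probability $O((\log k)/L)=o(1)$. No independence between different small instances is needed.

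*Step 5: Totals.* For each $(l,J)$, a run returns the desired partial sum with error $O(L^7\tau)$ with probability at least $4/5$. Perform $O(\log k)$ independent runs, assigning arbitrary values where a run gives none, and take medians of real and imaginary parts. With probability at least $1-k^{-2}$, all the partial sums are then accurate. Adding them over $J$ gives error
$$O(L^{19}\tau)=O(L^{-29})\le k^{-\delta/2}.$$
The calls to the modified algorithm cost $L^{24}\cdot L^8\cdot(m^2\tau+rm)=O(k^2/L^{22}+L^{38}k)$. The dominant cost is thus the $k^2/\sqrt L$ of Step 2.

It remains to remove the use of random real numbers. We may round the input phases to $O(\log k)$ digits. If $\mathcal A$ reads $b$ digits of each phase, generate only $b+\lceil10\log_2k\rceil$ digits of each $\xi_l$ and $\psi_i$. Identity (3) is still exact. The probability that this truncation changes any digit read by $\mathcal A$ is $O(kL^6k^{-10})=o(1)$, and its effect on Step 2 is negligible. □

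### 3.3 Conditional Lower Bounds

We need worst case hardness at whichever modulus the average-case algorithm happens to handle, and at modest accuracy. The next lemma provides it. As in [5], vectors are encoded by the digits of frequencies and points. We keep the base constant and correct for the interference between neighboring digits.

**Lemma 2** *For every $\gamma\in(0,1)$ and $c_0\ge1$ there is a $c_1$ with the following property. Let $k$ be large, $N\ge k^{c_1}$, and $\log N=k^{o(1)}$. Then OV in dimension $d=\lceil c_0\log_2k\rceil$ reduces deterministically, in time $k^{1+\gamma/2+o(1)}$, to solving $O(k^{\gamma/2}\log k)$ instances of size $k$ and modulus $N$ with error $k^{-\gamma}$.*

*Proof:*

Take $\ell=\lceil\beta\log_2k\rceil$, with a constant $\beta>0$ so small that $\{1,\dots,d\}$ has at most $(\mathrm e d/\ell)^\ell\le k^{\gamma/2}$ subsets of size at most $\ell$. Choose a constant integer $Q\ge7$ with $2^d(2\pi/Q)^\ell\le k^{-2}$. Finally choose $c_1$ with $Q^d\le k^{c_1}$.

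Let $U,V$ be the two sets of vectors. Encode $u\in U$ by the frequency $\omega(u)=\sum_{j=1}^du_jQ^{j-1}$. For $v\in V$ and $\nu\in\{0,\dots,d\}$, put $\theta_j=\nu v_j/(d+1)$ and
$$t=t(v,\nu)=\left\lceil N\sum_{j=1}^d\lfloor Q\theta_j\rfloor Q^{-j}\right\rceil .$$
Since $N\ge Q^d$, the $j$th base-$Q$ digit of $t/N$ is $\lfloor Q\theta_j\rfloor$ for each $j\le d$. The fractional part of $Q^{j-1}t/N$ is therefore within $1/Q$ of $\theta_j$. Thus $\zeta_j=e(\theta_j-Q^{j-1}t/N)-1$ satisfies $|\zeta_j|\le2\pi/Q<1$, and
$$e\!\left(\frac{\nu\langle u,v\rangle}{d+1}\right)=e\!\left(\frac{t\,\omega(u)}N\right)\prod_{j=1}^d(1+u_j\zeta_j).$$
Expand the product and discard the terms of degree greater than $\ell$. They total at most $k^{-2}$. Summing over $U$ gives
$$\sum_{u\in U}e\!\left(\frac{\nu\langle u,v\rangle}{d+1}\right)=\sum_{|S|\le\ell}\Big(\prod_{j\in S}\zeta_j\Big)\sum_{u\in U}\Big(\prod_{j\in S}u_j\Big)e\!\left(\frac{t(v,\nu)\,\omega(u)}N\right)+O(1/k).$$
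For fixed $S$ and $\nu$, the inner sum has coefficients in $\{0,1\}$. Its values for all $v\in V$ are thus obtained from two instances. We learn the left side to within $k^{-\gamma/2}+O(1/k)<1/2$. The average of the left side over $\nu$ is the number of $u\in U$ orthogonal to $v$, which rounding recovers exactly. □

**Theorem 4** *Assume the randomized Orthogonal Vectors Hypothesis. For each $\delta>0$ there is a $c$ such that, for every admissible sequence $N(k)\ge k^c$ and every constant $\eta>0$, no algorithm is $(\delta,\eta)$-successful for $N(\cdot)$.*

*Proof:*

We may assume that $\delta\le1/2$. Put $\gamma=\delta/101$, and choose $c_0\ge1$ so that OV in dimension $\lceil c_0\log_2k\rceil$ has no $O(k^{2-\gamma/3})$-time bounded-error algorithm. Let $c=2c_1$, with $c_1$ from Lemma 2. In Theorem 3 we have $m\ge\sqrt k$, so $N(m)\ge k^{c_1}$. If a successful algorithm existed, Theorem 3 would solve all the instances produced by Lemma 2 at modulus $N(m)$, with probability $1-o(1)$, in total time $k^{2-\gamma/2+o(1)}$. This contradicts the choice of $c_0$. □

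An algorithm for more than $k$ independent points also solves the problem for $k$ points. Theorem 4 therefore applies to matrices with $k\log^{O(1)}N$ independent rows. Sampling without replacement changes the input distribution by $o(1)$ in total variation when $c$ is large, so it makes no difference.

A Las Vegas algorithm only needs to compare the product with a given vector, and one might hope that comparing is cheaper than computing. Call a possibly randomized procedure a *sound test* if, given an instance of size $k$ and a vector $y$ whose entries have $k^{o(1)}$ digits, it never accepts when $\max_l|y_l-Y_l|>k^{-\delta}$. Say that the test *certifies* an instance if it accepts at least one $y$ with positive probability.

**Theorem 5** *Assume NSETH. For each $\delta>0$ there is a $c$ such that, for every admissible sequence $N(k)\ge k^c$ and every constant $\eta>0$, no sound test running in time $O(k^{2-\delta})$ certifies at least an $\eta$ fraction of the instances of size $k$ and modulus $N(k)$ for all large $k$.*

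*Proof:*

Assume again that $\delta\le1/2$, and suppose that such a test exists. Execute the proof of Theorem 3 nondeterministically, guessing all of its random choices. In Step 4, replace the modified algorithm by guessing $y$ and the test's coins and then running the test. For each pair $(I,J)$, use a run that was not abandoned and in which every small instance of that pair was accepted in some host. Reject if there is no such run.

Identity (3) holds for all guesses, and every accepted vector is accurate. Hence every nonrejecting path solves the given instance with error $k^{-\delta/2}$. To see that such a path exists, apply Lemma 1 to the indicator of the certified instances. By (5), a random run can serve a given pair $(I,J)$ with probability at least $4/5$. Some choice of $O(\log k)$ runs therefore serves all $L^{24}$ pairs.

With $\gamma=\delta/101$, Lemma 2 now certifies the absence of an orthogonal pair in nondeterministic time $k^{2-\gamma/2+o(1)}$. Choosing $c_0$ from NSETH, and $c=2c_1$ as before, gives a contradiction. □

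## 4 Dependent Samples

We now construct Fourier RIP matrices whose sparse products are truly subquadratic in $k$. The results of this section need no complexity hypothesis. Throughout, $2\le k\le N$, and implied constants may depend on the fixed distortion $\epsilon$.

### 4.1 Preliminaries: Why Arithmetic Progressions Do Not Suffice

A nonequispaced FFT evaluates a $k$-term polynomial on a progression of length $n$ in time nearly linear in $k+n$. It is natural to try to build the rows from a few progressions. The following elementary analogue of the column sparsity bound in [18] shows that this cannot work.

**Lemma 3** *Suppose that $\mathcal M_T$ has the RIP$(N,k,\epsilon)$ with $\epsilon<1$. Then any arithmetic progression in $\mathbb Z_N$ of length $n\le N/(6k)$ contains at most an $8/k$ fraction of the list $T$.*

*Proof:*

Write the progression as $\{a+jh:0\le j<n\}$, and divide $\mathbb T$ into $6n$ equal arcs. One arc contains $\omega h/N$ for at least $k$ values of $\omega$. Subtracting one of these values from all of them gives $k$ frequencies with $\|\omega h/N\|\le1/(6n)$. Put $x_\omega=k^{-1/2}e(-\omega a/N)$ on these frequencies, and $x_\omega=0$ elsewhere. Then $\operatorname{Re}f_x\ge\sqrt k/2$ throughout the progression, while $\|\mathcal M_Tx\|_2^2\le2$. □

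Covering the rows thus takes at least $k/8$ such progressions, and a separate transform for each would read all $k$ coefficients. We will share work between the rows by matrix multiplication instead.

### 4.2 Random Translates of a Set of Small Bias

For a list $B$ in $\mathbb Z_N$, write $\widehat B(d)=|B|^{-1}\sum_{b\in B}e(db/N)$. We say that $B$ has *bias at most $\mu$* if $|\widehat B(d)|\le\mu$ for all $d\ne0$. The list $A+B$ consists of all $|A||B|$ sums, counted with multiplicity.

**Theorem 6** *Fix $\epsilon\in(0,1)$, and let $N$ be sufficiently large. Let $B$ have bias at most $\mu\le1$. Let $A$ consist of*
$$n\ge C_\epsilon(1+k\mu)\log^3N$$
*independent uniform elements of $\mathbb Z_N$, where $C_\epsilon$ is a suitable constant. Then $\mathcal M_{A+B}$ has the RIP$(N,k,\epsilon)$ with probability at least $1-1/N$.*

When $B$ is a single point, this is the familiar theorem on independent rows. When $\mu$ is small, $n$ can be far below $k$, so that a union bound over supports is not available. We show instead that the energy on a translate of $B$ can be estimated from far fewer than $k$ coefficients.

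Put $\kappa=1+k\mu$. For a $k$-sparse unit vector $x$ and $a\in\mathbb Z_N$, define
$$\Phi_x(a)=1+\frac1{|B|}\sum_{b\in B}|f_x(a+b)|^2=1+x^*\Gamma_ax,$$
where
$$\Gamma_a(\omega,\omega')=e\big((\omega'-\omega)a/N\big)\,\widehat B(\omega'-\omega).$$
The matrix $\Gamma_a$ is positive semidefinite, has unit diagonal, and has off-diagonal entries of modulus at most $\mu$. Each of its $k\times k$ principal submatrices thus has norm at most $\kappa$. It follows that $1\le\Phi_x\le1+\kappa$. By Parseval's identity, the mean of $\Phi_x$ over $\mathbb Z_N$ is $2$.

The next lemma uses Maurey's sampling method, as does [21]. The saving comes from sampling only the off-diagonal part of the quadratic form, since its diagonal part is known. It resembles the birthday argument of Lund and Potukuchi for punctured codes [17].

**Lemma 4** *Let $N\ge7$ and $1/N\le u\le\sqrt{1+\kappa}$. There is a family of at most $\exp(C\kappa u^{-2}\log^2N)$ functions on $\mathbb Z_N$, with $C$ absolute, such that every $\sqrt{\Phi_x}$ is uniformly within $u$ of a member of the family.*

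*Proof:*

Let $\lambda=u/12$ and $r=\kappa/\lambda^2\ge1$. Fix a set $S$ of size $k$ containing the support of $x$. For each $\omega\in S$, independently, set
$$z_\omega=\begin{cases}x_\omega/p_\omega&\text{with probability }p_\omega,\\0&\text{otherwise,}\end{cases}\qquad p_\omega=\min\{1,\ r(|x_\omega|^2+1/k)\}.$$
Set $z=0$ outside $S$. The expected support size of $z$ is at most $2r$, and $\|z\|_\infty\le k$. The entries of $\xi=z-x$ are independent and centered, with $\mathbb E|\xi_\omega|^2\le1/r$.

Define $Q_z(a)=2+z^*(\Gamma_a-I)z$. Fix $a$, and let $\Gamma$ be the restriction of $\Gamma_a$ to $S\times S$. Then
$$Q_z(a)-\Phi_x(a)=2\operatorname{Re}\,\xi^*(\Gamma-I)x+\xi^*(\Gamma-I)\xi .$$
For the linear term, $\|(\Gamma-I)x\|_2^2\le\kappa\,x^*\Gamma x+1\le\kappa\Phi_x(a)$. Independence therefore gives
$$\mathbb E|\xi^*(\Gamma-I)x|^2\le\lambda^2\Phi_x(a).$$
The quadratic term has no diagonal. Its contributions from different unordered pairs $\{\omega,\omega'\}$ are centered and uncorrelated, so
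$$\mathbb E|\xi^*(\Gamma-I)\xi|^2\le\binom k2\frac{4\mu^2}{r^2}\le2\lambda^4 .$$
By Chebyshev's inequality, $|Q_z(a)-\Phi_x(a)|\le6\lambda\sqrt{\Phi_x(a)}+5\lambda^2$ with probability at least $8/9$.

Round the real and imaginary parts of $z$ toward zero to multiples of $N^{-6}$. This changes $Q_z(a)$ by at most $4k^3N^{-6}\le\lambda$. After rounding, with probability at least $8/9$,
$$|Q_z(a)-\Phi_x(a)|\le7\lambda\sqrt{\Phi_x(a)}+5\lambda^2. \tag{6}$$
Let $q_z=\sqrt{\max(Q_z,0)}$. The difference $|q_z-\sqrt{\Phi_x}|$ is at most $|Q_z-\Phi_x|/\sqrt{\Phi_x}$, and also at most $|Q_z-\Phi_x|^{1/2}$. Use the first bound if $\lambda\le\sqrt{\Phi_x(a)}$, and the second otherwise. In both cases, (6) implies $|q_z(a)-\sqrt{\Phi_x(a)}|\le12\lambda=u$.

Now take an odd number $h=O(\log N)$ of independent copies of $z$, and form the pointwise median of their functions $q_z$. By Hoeffding's inequality and a union bound over $a$, this median is uniformly within $u$ of $\sqrt{\Phi_x}$ with probability at least $3/4$. By Markov's inequality, the copies have at most $4rh$ nonzero entries in total with probability at least $1/2$. Some outcome has both properties.

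The median is determined by the rounded copies alone. Each nonzero entry is specified by its copy, its position, and its value, for which there are $N^{O(1)}$ choices. Hence at most $\exp(O(rh\log N))$ such medians exist. □

We finish with a decomposition into level sets, following Bourgain [4] and Haviv and Regev [11].

*Proof of Theorem 6:*

Put $\rho=\epsilon/20$ and $u_j=(1+\rho)^j$. Let $J=O(\rho^{-1}\log N)$ be the least integer with $u_J>\sqrt{1+\kappa}$. Given $x$, for each $0\le j<J$ take a function $q_j$ from Lemma 4 within $\rho u_j/2$ of $\sqrt{\Phi_x}$. The set $E_j=\{a:q_j(a)\ge(1+\rho/2)u_j\}$ satisfies
$$\{\sqrt{\Phi_x}\ge u_{j+1}\}\subseteq E_j\subseteq\{\sqrt{\Phi_x}\ge u_j\}.$$
Define
$$\Psi_x=1+\sum_{j<J}(u_{j+1}^2-u_j^2)\mathbf 1_{E_j}.$$
If $u_i^2\le\Phi_x(a)<u_{i+1}^2$, then $u_i^2\le\Psi_x(a)\le u_{i+1}^2$. Consequently
$$(1+\rho)^{-2}\Phi_x\le\Psi_x\le(1+\rho)^2\Phi_x. \tag{7}$$

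As $x$ varies, $E_j$ ranges over a family that does not depend on $A$ and has at most $\exp(H_j)$ members. Here $H_j=C'\kappa\rho^{-2}u_j^{-2}\log^2N$ for an absolute constant $C'\ge2$. Since $u_j^2\le2\kappa$, we have $H_j\ge\log^2N$.

Let $P$ and $P_A$ denote averaging over $\mathbb Z_N$ and over $A$. For a fixed set $E$ and $\alpha>0$, Bernstein's inequality gives
$$\Pr\big[\,|P_A\mathbf 1_E-P\mathbf 1_E|>\rho P\mathbf 1_E+\alpha\,\big]\le2\exp(-n\rho\alpha/3).$$
At level $j$ take $\alpha=1/(Ju_j^2)$. If $C_\epsilon$ is large enough, the right side is at most $2\exp(-2H_j)$. A union bound shows that all of these estimates hold together, except with probability at most $2J\exp(-\log^2N)\le1/N$.

On this event, using $u_{j+1}^2-u_j^2\le3\rho u_j^2$ and $\Psi_x\ge1$, we obtain
$$|P_A\Psi_x-P\Psi_x|\le\rho P\Psi_x+3\rho\le4\rho P\Psi_x$$
for every $x$. By (7), the ratio $P_A\Phi_x/P\Phi_x$ lies between $(1-4\rho)(1+\rho)^{-4}\ge1-10\rho$ and $(1+4\rho)(1+\rho)^4\le1+10\rho$. Finally, $P\Phi_x=2$ and $P_A\Phi_x=1+\|\mathcal M_{A+B}x\|_2^2$. Therefore $\big|\|\mathcal M_{A+B}x\|_2^2-1\big|\le20\rho=\epsilon$. □

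The dependence on $k\mu$ in Theorem 6 is sharp up to logarithms. To see this, let $N$ be prime, and let $B$ consist of $D$ progressions of length $D\le N/(6k)$ with independent uniform starts and steps. At a nonzero frequency, the character average over one progression is centered, is bounded by $1$, and has variance $1/D$. Bernstein's inequality shows that $B$ has bias $O((\log N)/D)$ with high probability. Yet by Lemma 3, at least $k/(8D)$ translates of $B$ are needed.

### 4.3 A Restricted Isometry with Fast Sparse Products

A random list of length $s$ has bias about $s^{-1/2}$. Theorem 6 then asks for about $k/\sqrt s$ translates, and the two sizes balance near $s=k^{2/3}$. The full sumset has too many elements, so we retain a random subset. Algorithm 1 gives the construction and the product.

---

**Algorithm 1** SUMSET SAMPLING AND SPARSE PRODUCT

*Setup, performed once.*

1. Set $s=\lceil Ck^{2/3}\log^3N\rceil$, with $C$ sufficiently large in terms of $\epsilon$.
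2. Draw $A=(a_1,\dots,a_s)$ and $B=(b_1,\dots,b_s)$ uniformly and independently from $\mathbb Z_N$.
3. Draw $K=O(k\log^2k\log N)$ independent uniform pairs $(i_l,j_l)\in\{1,\dots,s\}^2$. Set $T=(a_{i_l}+b_{j_l})_{l\le K}$.

*Product with a vector $x$ supported on a set $S$ of size $k$.*

4. Form the $s\times k$ matrices $U_{i,\omega}=e(a_i\omega/N)$ and $V_{j,\omega}=e(b_j\omega/N)$, for $\omega\in S$.
5. Compute $W=U\operatorname{diag}(x_S)V^{\mathsf T}$ by Theorem 2.
6. Output $K^{-1/2}(W_{i_l,j_l})_{l\le K}$.

---

**Theorem 7** *Fix $\epsilon\in(0,1)$. Let $N$ be sufficiently large and $2\le k\le N$. With probability at least $1-3/N$, the list $T$ of length $O(k\log^2k\log N)$ drawn by Algorithm 1 gives a matrix $\mathcal M_T$ with the RIP$(N,k,\epsilon)$. For every outcome of the setup and every $k$-sparse $x$, the product $\mathcal M_Tx$ is computed in*
$$O(k^{1.87}\log^6N)$$
*arithmetic operations, counting a character evaluation as one operation. The same bound holds for computing any $k$ prescribed entries of $\mathcal M_T^*y$, for any $y\in\mathbb C^K$.*

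*Proof:*

We first establish the RIP, and may assume that $\epsilon$ is small. Let $\mu=4\sqrt{(\log N)/s}$. Hoeffding's inequality, applied to real and imaginary parts, gives $\Pr[|\widehat B(d)|>\mu]\le4N^{-4}$ for each $d\ne0$. Hence $B$ has bias at most $\mu$ with probability at least $1-1/N$. Our choice of $s$ ensures that $s\ge C_{\epsilon/4}(1+k\mu)\log^3N$. By Theorem 6, $\mathcal M_{A+B}$ then has the RIP$(N,k,\epsilon/4)$, except with probability $1/N$.

Consider the $s^2\times N$ matrix with entries $e((a_i+b_j)\omega/N)$. Make it square by repeating each row $N$ times and appending zero columns. The logarithm of its order is $O(\log N)$. Apply Theorem 1 with relative error $\epsilon/4$ and $\gamma=\epsilon/(4k)$. This determines $K$ in line 3, and the failure probability is at most $1/N$. A $k$-sparse unit vector has $\|x\|_1^2\le k$, so
$$\big|\|\mathcal M_Tx\|_2^2-1\big|\le\frac\epsilon4+\frac\epsilon4\left(1+\frac\epsilon4\right)+\frac\epsilon4\le\epsilon .$$

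We turn to the product. The output is correct because $W_{i,j}=f_x(a_i+b_j)$. Line 4 costs $O(sk)$. Line 5 splits into $O(\log^6N)$ products with dimensions $\lceil k^{2/3}\rceil$, $k$, $\lceil k^{2/3}\rceil$. Each costs $O(k^{2.8\cdot2/3})=O(k^{1.87})$ by Theorem 2.

For the adjoint, let $Z_{i,j}$ be the sum of the $y_l$ with $(i_l,j_l)=(i,j)$. For $\omega\in S$,
$$(\mathcal M_T^*y)_\omega=K^{-1/2}\sum_{j=1}^s(U^*Z)_{\omega,j}\,\overline{V_{j,\omega}}.$$
The product $U^*Z$ has the same three dimensions as line 5, in a different order. □

Rounding the matrix entries to fixed precision gives any accuracy $N^{-O(1)}\|x\|_2$ on a word RAM, at the price of a factor $\log^{O(1)}N$. The exponent also improves with matrix multiplication. Splitting line 5 into square products gives exponent $(2\mathsf w+1)/3+o(1)$, where $\mathsf w$ is the square matrix multiplication exponent. The bound $\mathsf w\le9/4$ announced in [20] would make this $11/6+o(1)$. Theorem 7 does not rely on that announcement.

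The analysis of the Las Vegas algorithm in [22, Theorem 5] uses only that its matrix consists of few Fourier rows and has the RIP. The matrix of Theorem 7 can therefore be substituted there, which replaces the $O(k^2\log^4N)$ cost of the check by $O(k^{1.87}\log^6N)$.

## 5 Conclusion

Two Fourier matrices with the same number of rows and the same restricted isometry guarantee can have different costs on sparse vectors. Take, for example, $N=2^{\lceil\log^2k\rceil}$ and $K=\Theta(k\log^2k\log N)$. If the rows are independent, the randomized Orthogonal Vectors Hypothesis forces time $k^{2-o(1)}$ for accurate evaluation, even when the sparse vector is random. If the rows are drawn from a random sumset, time $k^{1.87+o(1)}$ suffices for every sparse vector.

Both results have limits. The sums in (1) typically have size $\sqrt k$, so our lower bounds concern relative accuracy slightly finer than $k^{-1/2}$. They say nothing about coarser evaluation, and they are not lower bounds for Las Vegas Fourier algorithms that sample differently. The upper bound depends on asymptotically fast matrix multiplication, and we make no claim that it is practical.

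The best exponent for a Fourier RIP matrix remains unknown. Our construction would give $5/3+o(1)$ if $\mathsf w=2$. It would be interesting to know whether a random sumset already has the RIP when both summands have size $\sqrt k\log^{O(1)}N$. That would lower this figure to $3/2+o(1)$ and make the final subsampling unnecessary.
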